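# A Converse to the Denotational Correctness of Automatic Differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automatic Differentiation (AD) is a code transformation that computes a smooth operator on the denotations of programs. We ask which other operators on functions $\mathbb R^n\to\mathbb R$ can be computed exactly in this way. Our language has real conditionals, higher-order functions, recursion, and smooth primitives of bounded arity that include $+,-,*,\exp$ and $\log$. Suppose that the Gamma function is also a primitive. We prove that every smooth operator that a transformation computes with constant overhead agrees, near each point of a dense open subset of its domain, with a finite composite of smooth functions and calls to AD. The transformation need not be compositional or computable, and it may emit new primitives of bounded arity. If all smooth functions of $n+1$ variables are primitives, the same conclusion holds for every transformation that respects denotational equality, with no assumption on smoothness or cost. Without the Gamma function, and without any bound on cost, we show that the continuous linear functionals computable by a transformation are exactly the finite linear combinations of derivatives at points.

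## 1 Introduction

Gradient methods in machine learning, statistics and scientific computing rely on the fact that derivatives can be obtained exactly by rewriting code. Vákár [2020] proved this for forward-mode AD on a language with partial smooth primitives, real conditionals, iteration and recursion. His proof interprets programs in $\omega$-diffeological spaces, and shows that the AD macro implements differentiation in that model.

From the point of view of semantics, AD is unusual. It needs the source code of its argument, because finitely many values of a function do not determine a derivative. Yet its result depends only on the function that the code denotes. The model contains many other smooth operators that users of AD systems need, such as integrals, expectations, solutions of differential equations and roots. Libraries approximate these numerically. Is some further exact transformation waiting to be found, or is AD the only one?

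Liouville's theory of elementary integrals does not answer this question. It concerns one operator and one list of primitives, whereas an AD library acquires a new primitive whenever one is needed. An answer should cover all operators, and should survive extensions of the library.

We give such an answer for operators on functions $\mathbb R^n\to\mathbb R$. A library may be any collection of smooth primitives, even an uncountable one, provided that it has bounded arity and contains $+,-,*,\exp,\log$. The transformed code may use a larger library than the source code. We prove the following.

- If the source library contains the Gamma function, every smooth operator that is implementable with constant overhead is, locally on a dense open set, a finite composite of smooth functions and calls to AD (Thm. 7.2). Conversely, all such composites are implementable with constant overhead (Prop. 3.4).
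- If the source library contains all smooth functions of $n+1$ variables, this description holds for every transformation that respects denotational equality (Thm. 7.3).
- For every library and at any cost, the implementable continuous linear functionals are the finite linear combinations of derivatives at points (Cor. 4.4).

The restriction to a dense open set cannot be removed (Sec. 7.2). The results concern exact computation by terminating programs. They place no limit on numerical approximation.

## 2 Key Ideas

This section outlines the argument. Precise definitions follow in Sec. 3.

An *operator* is a smooth partial function $F(f,y)$ of a function $f\in C^\infty(\mathbb R^n)$ and a vector $y\in\mathbb R^d$. An example is $F(f,y)=\partial_1f(y)$. A transformation *implements* $F$ if it turns code $t(c,x)$ into code for
$$(c,y)\mapsto F(\llbracket t\rrbracket(c,-),y).$$
The free variables $c$ matter. They stand for data that is known only at run time, such as the weights of a network, and there can be any number of them.

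Write $j^Rf(z)$ for the *$R$-jet* of $f$ at $z$, the tuple of its partial derivatives of order at most $R$. AD implements every *derivative program*
$$
\begin{array}{l}
z_1=\psi_1(y);\quad J_1=j^Rf(z_1);\\
z_2=\psi_2(y,J_1);\quad J_2=j^Rf(z_2);\quad\ldots\\
\mathbf{return}\ \psi_{r+1}(y,J_1,\ldots,J_r),
\end{array}\tag{1}
$$
in which the $\psi_i$ are smooth. Our main result is a converse.

**Theorem** (Completeness of AD, Thm. 7.2). *Suppose that the source library contains the Gamma function and that $F$ is implementable with constant overhead. Then every point of a dense open subset of the domain of $F$ has a neighbourhood on which $F$ is a derivative program.*

We know nothing about how the transformation works, so we study its output. A terminating run uses finitely many primitives. Near a given input, the output program is therefore a circuit of smooth gates of some fixed arity $k$. We extract (1) from this fact in three steps.

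First, the derivative of $F$ with respect to $f$ is a distribution, and we show that its support is finite. By a counting argument of Hilbert, only $O(N^k)$ of the derivatives of order at most $N$ of a circuit can be algebraically independent. We give a single program, built from $\exp$ and $\log$, that violates this bound when it is paired with *any* distribution of infinite support. At complex values of its parameters, this program approaches a row of arbitrarily many smooth bumps with independent heights. The language never computes with complex numbers, but polynomial identities persist under analytic continuation.

Second, on a suitable open set, the support consists of points $x_1,\ldots,x_r$ that move smoothly with $(f,y)$. We recover them from finitely many directional derivatives of $F$. It follows that the $x_i$ are computed by circuits too, and that their own derivatives are supported in $\{x_1,\ldots,x_r\}$.

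Third, we exclude circularity. A simple root of $f$ has a derivative that is supported at one point, but that point is the root itself. We show that no $x_i$ can depend on itself in this way. This step uses Hölder's theorem on the Gamma function. It lets us perturb the Taylor series of a source program freely, by applying derivations of the field $\mathbb R$.

The derivative of each $x_i$ is thus supported at fewer than $r$ points, and induction on $r$ produces the program (1).

## 3 Operators and Their Implementations

### 3.1 Preliminaries

*The language.* A *library* $\mathrm{Op}$ is a set of smooth real-valued functions on open subsets of spaces $\mathbb R^a$. We always require that it contains $+,-,*,\exp,\log$, and that the arities $a$ are bounded. The language over $\mathrm{Op}$ is that of Vákár [2020]. It is call-by-value and has all real constants, the operations in $\mathrm{Op}$, a sign test that is undefined at $0$, sums, products, functions, iteration, and term and type recursion.

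For a program $t$ with real inputs and output, $\llbracket t\rrbracket$ is the partial function that it computes. The *cost* of a run is the number of primitive operations it performs. A *straight-line* program is a fixed sequence of operations, and $|t|$ is their number.

We use the following correctness theorem [Vákár 2020]. If the partial derivatives of the primitives are correctly implemented, the forward-mode macro turns a program for $g:\mathbb R^a\rightharpoonup\mathbb R^b$ into a program for $(x,v)\mapsto(g(x),Dg(x)v)$.

*Calculus on function spaces.* Fix $n\ge1$ and $d\ge0$, and put $E=C^\infty(\mathbb R^n)\times\mathbb R^d$. A *plot* of $E$ is a map $c\mapsto(f(c,-),y(c))$ on an open subset of a Euclidean space, with $f$ and $y$ smooth. A partial function on $E$ is *smooth* if its composite with each plot has an open domain and is smooth there. We use these facts from [Kriegl and Michor 1997, §§3–5] and [Christensen et al. 2014, Thm. 3.7].

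- It suffices to test smoothness on plots $\mathbb R\to E$.
- A smooth partial function $F$ has a domain $U$ that is open in the Fréchet topology of $E$.
- Its iterated directional derivatives exist, are jointly smooth and continuous, and are symmetric and multilinear in the directions.

For $u=(f,y)$ we write $u+g=(f+g,y)$. The notations $dF_u(g)$ and $d^NF_u(g_1,\ldots,g_N)$ refer to derivatives in the argument $f$ only. Polynomials are dense in $C^\infty(\mathbb R^n)$.

*Distributions.* The continuous linear functionals $L$ on $C^\infty(\mathbb R^n)$ are the compactly supported distributions [Hörmander 1990, Chs. 2 and 7]. They commute with differentiation in parameters. The Laplace transform $\zeta\mapsto L(e^{\zeta\cdot x})$ is entire, and vanishes identically only if $L=0$. If $L$ has finite support and is bounded by a $C^R$ seminorm, it is a linear combination of derivatives of order at most $R$ at its support points.

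### 3.2 Implementable operators

An *operator* is a smooth partial function $F:E\rightharpoonup\mathbb R$. Appx. B relates operators to $\omega$-diffeological spaces. For $u$ in the domain of $F$, we write
$$S_F(u)=\operatorname{supp}dF_u\subseteq\mathbb R^n.$$

**Lemma 3.1** (Semicontinuity). *If an open set meets $S_F(u)$, it meets $S_F(u')$ for all $u'$ near $u$. Hence $\{u:|S_F(u)|\le r\}$ is closed in the domain of $F$.*

*Proof.* Some $g$ supported in the open set has $dF_u(g)\ne0$, and this is an open condition on $u$. For the second claim, use $r+1$ disjoint open sets. ∎

A *family* is a program $c:\mathbf{real}^m,\,x:\mathbf{real}^n\vdash t:\mathbf{real}$, for any $m\ge0$, that terminates on all inputs. We write $t_c=\llbracket t\rrbracket(c,-)$.

**Definition 3.2.** An *implementation* of $F$ from a library $\mathrm{Op}$ to a library $\mathrm{Op}'$ assigns to each straight-line family $t$ over $\mathrm{Op}$ a program $T(t)$ of the full language over $\mathrm{Op}'$, such that
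$$\llbracket T(t)\rrbracket(c,y)=F(t_c,y)$$
whenever the right side is defined. It has *overhead* $C$ if all these runs cost at most $C(|t|+1)$.

The definition is deliberately weak. It does not ask that $T$ be computable or compositional. A transformation that handles all families restricts to one on straight-line families, so our necessary conditions apply to it.

**Definition 3.3.** A *derivative program* with $r$ queries is a program of the form (1), where the $\psi_i$ are smooth functions on open subsets of Euclidean spaces. The $z_i\in\mathbb R^n$ are its *query points*.

**Proposition 3.4.** *A derivative program defines an operator. For every library $\mathrm{Op}$, this operator has an implementation with constant overhead from $\mathrm{Op}$ to some library.*

*Proof.* Along a plot, (1) is a composite of smooth functions with open domains. Let $\mathrm{Op}'$ consist of the members of $\mathrm{Op}$, their iterated partial derivatives, and the components of the $\psi_i$. Its arity is bounded.

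By the correctness theorem, each entry of $j^Rt_c(z)$ is computed by applying the AD macro to $t$ at most $R$ times. If $k$ bounds the arity of $\mathrm{Op}$, one application multiplies the cost by at most $3k$. The program (1) needs a fixed number of such entries. ∎

This construction works for all families, including those that use recursion.

### 3.3 Circuits

A *circuit* of size $s$ and arity $k$ at a point $c_0\in\mathbb R^m$ is a sequence of germs $v_i=\psi_i(w_i)$ at $c_0$, for $1\le i\le s$. Here $w_i$ is a tuple of at most $k$ coordinates or earlier $v_j$, and the *gate* $\psi_i$ is any function that is smooth near $w_i(c_0)$. The circuit *computes* $v_s$.

The next lemma is all that we need to know about the target language. Its standard proof is in Appx. A.

**Lemma 3.5** (Traces). *Suppose that a program over a library of arity at most $k$ terminates at $c_0$ with cost $s$. Then it terminates near $c_0$, and its germ there is computed by a circuit of size at most $s+1$ and arity $k$.*

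## 4 Finiteness of the Support

### 4.1 Preliminaries

*Counting Taylor coefficients.* The following observation goes back to Hilbert [1902] and Ostrowski [1920].

**Lemma 4.1.** *Let a circuit of size $s$ and arity $k$ compute a germ $H(c,b)$ at $(0,b_0)$. Among the germs $b\mapsto\partial_c^\alpha H(0,b)$ with $|\alpha|\le N$, at most $s\binom{N+k}{k}$ are algebraically independent over $\mathbb R$.*

*Proof.* By the chain rule, each is a polynomial in the germs $b\mapsto(\partial^\beta\psi_i)(w_i(0,b))$ with $|\beta|\le N$. There are at most $M=s\binom{N+k}k$ of these. Any $M+1$ polynomials in $M$ indeterminates are algebraically dependent. ∎

### 4.2 A program that detects large supports

For $m\ge1$, take variables $c\in\mathbb R^m$ and
$$b=(\rho,\theta_0,\lambda,\mu,\omega,\xi,\kappa_1,\ldots,\kappa_m)\in\mathbb R^4\times(\mathbb R^n)^{m+2}.$$
Define
$$\theta=\theta_0+\omega\cdot x,\qquad s_\pm=\log(1+e^{\rho\pm\theta}),\qquad \sigma=\theta-s_++s_-,$$
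$$G(b,x)=\exp\big(\mu e^{\lambda\sigma}-e^{-s_+-s_-}\big),$$
$$g_m(c,b,x)=G(b,x)\,\exp\Big(\xi\cdot x+\sum_{l=1}^mc_le^{\kappa_l\cdot x}\Big).$$
This is a straight-line family of size $O(mn)$ over every library. Let $b_0$ be the point with $\rho=-1$ and all other coordinates zero.

**Lemma 4.2.** *Let $L$ be a compactly supported distribution with at least $N^m$ support points. Then the $N^m$ germs at $b_0$*
$$h_\alpha(b)=L\big(\partial_c^\alpha g_m(0,b,-)\big),\qquad\alpha\in\{0,\ldots,N-1\}^m,$$
*are algebraically independent over $\mathbb R$.*

*Proof.* Put $r=N^m$ and $\zeta_\alpha=\xi+\sum_l\alpha_l\kappa_l$, so that $h_\alpha(b)=L(G(b,x)e^{\zeta_\alpha\cdot x})$. Suppose that a polynomial $P$ satisfies $P((h_\alpha)_\alpha)=0$ near $b_0$. We show that $P=0$.

*Step 1: complex parameters.* Let $K$ be a closed ball whose interior contains $\operatorname{supp}L$. Let $\Omega$ be the set of complex $b$ with
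$$\operatorname{Re}\rho+|\operatorname{Re}\theta(x)|<0\quad\text{for all }x\in K.$$
It is open and convex, and contains $b_0$. On $\Omega\times K$ we have $|e^{\rho\pm\theta}|<1$. The principal logarithm therefore extends $G$ to a smooth function that is holomorphic in $b$. So each $h_\alpha$ is holomorphic on $\Omega$, and $P((h_\alpha)_\alpha)=0$ on all of $\Omega$ by the identity theorem.

*Step 2: a row of bumps.* Choose distinct points $x_1,\ldots,x_r\in\operatorname{supp}L$, and write $I_j=(2\pi j-\pi,2\pi j+\pi)$. Choose a real affine function $\vartheta(x)=\vartheta_0+\ell\cdot x$ whose values at the $x_i$ are more than $4\pi$ apart and are not odd multiples of $\pi$. Then $\vartheta(x_i)\in I_{j_i}$, where the intervals $I_{j_i}$ have disjoint closures.

Specialize to $\theta=\mathrm i\vartheta$, $\lambda=1/(2\pi\mathrm i)$ and real $\rho<0$. These parameters lie in $\Omega$. With $A=1+e^{\rho+\mathrm i\vartheta}$ we get
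$$G=\exp\Big(\mu\,e^{(\vartheta-2\arg A)/2\pi}-|A|^{-2}\Big).$$
Let $\rho\uparrow0$. For $\vartheta\in I_j$ we have $2\arg A\to\vartheta-2\pi j$ and $|A|^2\to2+2\cos\vartheta$. At odd multiples of $\pi$ we have $G\to0$. So $G$ converges pointwise to $\sum_j\exp(\mu e^j)\beta_j$, where $\beta_j$ is the smooth function
$$\beta_j(x)=\begin{cases}\exp\big(-1/(2+2\cos\vartheta(x))\big)&\text{if }\vartheta(x)\in I_j,\\0&\text{otherwise.}\end{cases}$$
Only finitely many $\beta_j$ are nonzero on $K$, and we keep only those.

On $K$, each $x$-derivative of $G$ is $G$ times a polynomial in $1/A$, $1/\bar A$ and bounded functions. Since $|G|\le\mathrm{const}\cdot\exp(-|A|^{-2})$, each such derivative is bounded uniformly in $\rho$. By the Arzelà–Ascoli theorem, the convergence holds uniformly on $K$ with all derivatives. Writing $\Lambda_j(\zeta)=L(\beta_je^{\zeta\cdot x})$, we obtain
$$P\Big(\sum_j\exp(\mu e^j)\,\big(\Lambda_j(\zeta_\alpha)\big)_\alpha\Big)=0\qquad\text{for all }\mu,\xi,\kappa_1,\ldots,\kappa_m.$$

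Because $e$ is transcendental, distinct monomials in the functions $\mu\mapsto\exp(\mu e^j)$ are exponentials with distinct exponents. These functions are thus algebraically independent. Hence $P$ vanishes on the linear span of the vectors $(\Lambda_j(\zeta_\alpha))_\alpha$.

*Step 3: the span is everything.* Each $\beta_{j_i}L$ is nonzero, since $\beta_{j_i}(x_i)\ne0$. So there is a real $\xi_0$ with $\Lambda_{j_i}(\xi_0)\ne0$ for all $i$. The function $\phi_i(z)=\Lambda_{j_i}(\xi_0+z\ell)$ is the Laplace transform of the distribution
$$h\mapsto L\big(\beta_{j_i}e^{\xi_0\cdot x}h(\ell\cdot x)\big)$$
on $\mathbb R$. These $r$ distributions are nonzero and have disjoint supports. The entire functions $\phi_i$ are therefore linearly independent, and their Wronskian $\mathrm{Wr}$ is nonzero at some real $z_0$. Replacing columns by finite differences gives
$$\det\big(\phi_i(z_0+\nu\varepsilon)\big)_{1\le i\le r,\ 0\le\nu<r}=\varepsilon^{r(r-1)/2}\big(\mathrm{Wr}(z_0)+O(\varepsilon)\big).$$
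Fix $\varepsilon$ so that this is nonzero, and take $\xi=\xi_0+z_0\ell$ and $\kappa_l=N^{l-1}\varepsilon\ell$. The $\zeta_\alpha$ are then exactly the points $\xi_0+(z_0+\nu\varepsilon)\ell$ with $0\le\nu<r$. So the span has dimension $r$, and $P=0$. ∎

### 4.3 Supports of implementable operators

**Theorem 4.3** (Finite support). *Let $F$ be an operator with domain $U$, implemented from $\mathrm{Op}$ to a library of arity at most $k$.*

1. *If $u=(f,y)\in U$ and a straight-line program over $\mathrm{Op}$ computes $f$, then $S_F(u)$ is finite.*
2. *If the implementation has overhead $C\ge2$, then $|S_F(u)|=O(C\log^{k+1}C)$ for all $u\in U$. The implied constant depends only on $n$ and $k$.*

*Proof.* (1) Put $L=dF_u$ and $m=k+1$. Apply the implementation to the family $f+\varepsilon g_m$, whose parameters are $(\varepsilon,c,b)$. By Lemma 3.5, the germ of
$$H(\varepsilon,c,b)=F(u+\varepsilon g_m(c,b,-))$$
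at $(0,0,b_0)$ is computed by a circuit of arity $k$ and some size $s$. We have $\partial_\varepsilon\partial_c^\alpha H(0,0,b)=h_\alpha(b)$. If $L$ had infinite support, Lemmas 4.1 and 4.2 would give
$$N^{k+1}\le s\binom{mN+k}{k}\quad\text{for all }N.$$
This fails for large $N$.

(2) First let $f$ be a polynomial. By (1), $r=|S_F(u)|$ is finite. Assume $r\ge2$ and put $m=\lfloor\log_2r\rfloor$. We use $M$ copies of $g_m$ with disjoint parameters:
$$f+\varepsilon\sum_{a=1}^Mg_m(c^a,b^a,-).$$
This family has size at most $s_f+K_0Mmn$, where $s_f$ depends only on $f$ and $K_0$ is an absolute constant.

The $M2^m$ germs $h_\alpha(b^a)$ with $\alpha\in\{0,1\}^m$ are algebraically independent, by Lemma 4.2 applied to one block of variables at a time. They are derivatives of order at most $m+1$ of the transformed program. Hence
$$M2^m\le\big(C(s_f+K_0Mmn+1)+1\big)\binom{m+1+k}{k}.$$
Divide by $M$ and let $M\to\infty$, which removes the dependence on $f$. Since $r<2^{m+1}$, we find $r=O(C\log^{k+1}r)$. This implies $r=O(C^2)$, and then $r=O(C\log^{k+1}C)$.

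Polynomials are dense, so Lemma 3.1 extends the bound to all of $U$. ∎

**Corollary 4.4** (Linear functionals). *Let $\mathrm{Op}$ be any library. A continuous linear functional on $C^\infty(\mathbb R^n)$ is implementable from $\mathrm{Op}$ to some library if and only if it is a finite sum $f\mapsto\sum a_{i\alpha}\partial^\alpha f(x_i)$.*

*Proof.* A linear functional is its own derivative at $f=0$. Apply Thm. 4.3(1) for necessity, and Prop. 3.4 for sufficiency. ∎

For example, expectation under a compactly supported probability measure is implementable only if the support is finite. Thm. 4.3(1) also excludes the operator that sends $f$ to $z(1)$, where $z'=f(z)$ and $z(0)=0$. Its derivative at $f=1$ is $g\mapsto\int_0^1g$.

## 5 Following the Support Points

We want to treat the support points of an operator as operators in their own right. For this we need a class with good closure properties. Fix a source library $\mathrm{Op}$.

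**Definition 5.1.** A smooth function $\Phi:W\to\mathbb R$ on an open set $W\subseteq E$ is *tame* if there is a $k$ with the following property. For every straight-line family $t$ over $\mathrm{Op}$ and all $c_0,y$ with $(t_{c_0},y)\in W$, the germ of $c\mapsto\Phi(t_c,y)$ at $c_0$ is computed by a circuit of arity $k$.

**Lemma 5.2.** *Implementable operators are tame. Restrictions of tame functions to open sets are tame, and so are smooth functions of finitely many tame functions. If $\Phi$ is tame and $q$ is a polynomial, then $u\mapsto d\Phi_u(q)$ is tame.*

*Proof.* The first claim is Lemma 3.5, and restriction is immediate. Applying a smooth function adds one gate of fixed arity. For the last claim, take a circuit for $(c,\varepsilon)\mapsto\Phi(t_c+\varepsilon q,y)$, differentiate it in $\varepsilon$, and set $\varepsilon=0$. This uses the old gates, their partial derivatives, sums and products. ∎

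**Lemma 5.3** (Moving points). *Let $\Phi$ be tame on a nonempty open set $W$, with $S_\Phi(u)$ finite for all $u\in W$. Then there are a nonempty open $W'\subseteq W$, an integer $R$, open balls $O_1,\ldots,O_r$ with disjoint closures, and maps $x_i:W'\to O_i$, such that the following hold on $W'$.*

1. *$S_\Phi(u)=\{x_1(u),\ldots,x_r(u)\}$, and $d\Phi_u(h)$ depends only on the $R$-jets of $h$ at these points.*
2. *Each coordinate of each $x_i$ is tame.*
3. *$d(x_i)_u(h)$ depends only on the $(R+1)$-jets of $h$ at $x_1(u),\ldots,x_r(u)$.*

*Proof.* The closed sets $\{u:|S_\Phi(u)|\le r\}$ cover $W$. By Baire's theorem, $|S_\Phi|$ is bounded on a nonempty open subset. Take a point where it attains its maximum $r$ on that subset, and surround the support points by balls $O_i$ with disjoint closures. By Lemma 3.1, all nearby $u$ have exactly one support point $x_i(u)$ in each ball, and no others. The same lemma, applied to smaller balls, shows that $x_i$ is continuous.

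Fix smooth functions $\chi_i$ equal to $1$ on $O_i$ and to $0$ on the other balls. Since $d\Phi$ is jointly continuous, we can shrink the open set so that a single $C^R$ seminorm bounds every $d\Phi_u$. Thus
$$d\Phi_u(h)=\sum_i\sum_{|\alpha|\le R}a_{i\alpha}(u)\,\partial^\alpha h(x_i(u)).\tag{2}$$
This proves (1). The coefficients $a_{i\alpha}(u)=d\Phi_u(\chi_i\cdot(x-x_i(u))^\alpha/\alpha!)$ are continuous. The largest $|\alpha|$ with $a_{i\alpha}(u)\ne0$ is therefore a bounded lower semicontinuous function of $u$. After shrinking again, it is a constant $R_i$. Fix a point $u_0$ of the resulting open set.

Choose polynomials $q_1,\ldots,q_M$ whose span realizes every tuple of $(R+1)$-jets at the points $x_i(u_0)$. Consider the finite-dimensional map
$$\Pi(z,a)=\Big(\sum_i\sum_{|\alpha|\le R_i}a_{i\alpha}\,\partial^\alpha q_l(z_i)\Big)_{l\le M}.$$
We claim that $\Pi$ is an immersion at $(x(u_0),a(u_0))$. If its derivative kills $(\dot z,\dot a)$, then the choice of the $q_l$ shows that, for each $i$,
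$$\sum_\alpha\dot a_{i\alpha}\partial^\alpha+\Big(\sum_\alpha a_{i\alpha}(u_0)\partial^\alpha\Big)(\dot z_i\cdot\nabla)=0.$$
The part of order $R_i+1$ is the product of a nonzero polynomial in $\partial$ with $\dot z_i\cdot\nabla$. So $\dot z_i=0$, and then $\dot a_{i\alpha}=0$.

An immersion has a smooth local left inverse $\Theta$. By continuity of $x$ and $a$, on a neighbourhood $W'$ of $u_0$ we have
$$(x(u),a(u))=\Theta\big(d\Phi_u(q_1),\ldots,d\Phi_u(q_M)\big).\tag{3}$$
So $x$ and $a$ are smooth, and Lemma 5.2 gives (2).

By Eq. (3), $d(x_i)_u(h)$ is a linear function of the numbers $d^2\Phi_u(q_l,h)=d^2\Phi_u(h,q_l)$. Differentiating Eq. (2) in the direction $q_l$ shows that these depend only on the $(R+1)$-jets of $h$ at the $x_j(u)$. This proves (3). ∎

## 6 No Support Point Depends on Itself

### 6.1 Preliminaries

*Hypertranscendence.* Call a smooth $\gamma:\mathbb R\to\mathbb R$ *hypertranscendental* if no nonzero real polynomial in $x,\gamma(x),\gamma'(x),\ldots$ vanishes on a nonempty open interval. Call a library hypertranscendental if a straight-line program over it computes such a function.

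A library that contains $\Gamma$ or $\log\Gamma$ on $(0,\infty)$ is hypertranscendental. Indeed, take $\gamma(x)=\Gamma(e^x)$. A relation would hold everywhere by analyticity, and would give the field $\mathbb R(x,e^x,\gamma,\gamma',\ldots)$ finite transcendence degree. This field contains every $\Gamma^{(l)}(e^x)$. That contradicts the theorem of Hölder [1887] that $\Gamma$ satisfies no algebraic differential equation.

Let $\gamma$ be hypertranscendental and let $\mathbb K\subseteq\mathbb R$ be a countable field. Then for some $\lambda\in\mathbb R$, the numbers $\lambda,\gamma(\lambda),\gamma'(\lambda),\ldots$ are algebraically independent over $\mathbb K$. This follows from Baire's theorem, since each of the countably many possible relations holds on a closed nowhere dense set.

*Derivations.* A *derivation* of $\mathbb R$ is an additive map $\delta:\mathbb R\to\mathbb R$ that satisfies the Leibniz rule. Any assignment of values to numbers that are algebraically independent over a subfield $\mathbb K$ extends to a derivation of $\mathbb R$ that vanishes on $\mathbb K$ [Lang 2002, Ch. VIII, §5].

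A derivation acts on the power series ring $\mathbb R[[c]]=\mathbb R[[c_1,\ldots,c_m]]$ coefficientwise, and commutes with each $\partial/\partial c_j$. For a power series $\psi$ and a tuple $w$ of series without constant terms,
$$\delta(\psi(w))=(\delta\psi)(w)+\sum_l(\partial_l\psi)(w)\,\delta w_l.\tag{4}$$
This holds because each coefficient of $\psi(w)$ is an integer polynomial in the coefficients of $\psi$ and $w$.

*Formal circuits.* A *formal circuit* is defined like a circuit, with $v_i\in\mathbb R[[c]]$ and with gates that are power series without constant terms. A circuit at $0$ yields a formal circuit of the same arity: subtract from each $v_i$ its value at $0$, and take Taylor series.

### 6.2 An obstruction for formal circuits

**Lemma 6.1.** *Let a formal circuit of arity $k$ compute $\tau\in\mathbb R[[c_1,\ldots,c_m]]$. Let $B_0,\ldots,B_N\in\mathbb R[[c]]$, with $B_0\ne0$. Suppose that for every $j\le m$ and every real polynomial $\eta$ in one variable, some derivation $\delta_{j,\eta}$ of $\mathbb R$ satisfies*
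$$\delta_{j,\eta}\tau=c_j\sum_lB_l\,\eta^{(l)}(\tau).$$
*Then $m\le k+1$.*

*Proof.* Let $\mathbb F$ be the fraction field of $\mathbb R[[c]]$, and let the circuit be $v_i=\psi_i(w_i)$. Let $i_*$ be the first gate such that $\nabla\tau$ lies in the $\mathbb F$-span of the gradients of its inputs. It exists, because the last gate has this property by the chain rule.

For $i<i_*$, linear algebra gives a vector field $D_i$ with coefficients in $\mathbb F$ such that $D_iw_i=0$ and $D_i\tau\ne0$. It kills the ring $\mathcal A_i$ of all series $\psi(w_i)$, where $\psi$ ranges over real power series.

*Step 1: small sets.* Call a subset of $\mathbb F$ *small* if it is contained in a finite sum $\sum_\nu a_\nu\mathcal A_{i_\nu}$, with $a_\nu\in\mathbb F\setminus\{0\}$ and $i_\nu<i_*$. Sums of small sets are small. Their images under multiplication by a fixed element of $\mathbb F$ are small, and so are their images under $\partial/\partial c_j$, by the chain rule. These last two operations introduce no new gate index.

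We have $\delta c_j=0$. By Eq. (4) and induction, the set $\{\delta v_i:\delta\text{ a derivation of }\mathbb R\}$ is small for each $i<i_*$.

*Step 2: every small set is killed by a finite composite of maps $h\mapsto D_i(h/a)$, with $i<i_*$ and $a\ne0$.* Pick a summand $a\mathcal A_i$. The map $h\mapsto D_i(h/a)$ kills it. It sends any other summand $a'\mathcal A_i$ with the same index into the single summand $D_i(a'/a)\mathcal A_i$. It sends a summand with a different index into a finite sum with that index. Repeating this removes the index $i$ in finitely many steps, and we continue with the remaining indices.

*Step 3: if $E_0,\ldots,E_p\in\mathbb F$ and the set $\{\sum_lE_l\eta^{(l)}(\tau):\eta\text{ a polynomial}\}$ is small, then all $E_l$ vanish.* Suppose not, and assume $E_p\ne0$. The map $h\mapsto D_i(h/a)$ produces an expression of the same form, whose coefficients are again independent of $\eta$. Its top coefficient is $E_p(D_i\tau)/a\neq0$. By Step 2, we arrive at an identity
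$$\sum_lE'_l\eta^{(l)}(\tau)=0\quad\text{for all }\eta,$$
in which not all $E'_l$ vanish. Let $l$ be least with $E'_l\ne0$, and take $\eta(X)=X^l$. This gives $l!\,E'_l=0$, a contradiction.

*Step 4: the gate $i_*$.* Let $V\subseteq\mathbb F^m$ be the span of the gradients of the inputs of gate $i_*$. Choose inputs $g_1,\ldots,g_b$ whose gradients form a basis of $V$, so that $b\le k$. With $d$ denoting the exterior derivative in $c$, we have
$$d\tau\wedge dg_1\wedge\cdots\wedge dg_b=0.$$
Applying any derivation $\delta$ gives
$$d(\delta\tau)\wedge dg_1\wedge\cdots\wedge dg_b=-\sum_ld\tau\wedge dg_1\wedge\cdots\wedge d(\delta g_l)\wedge\cdots\wedge dg_b.$$
By Step 1, each component of the right side ranges over a small set as $\delta$ varies. Fix $j$ and take $\delta=\delta_{j,\eta}$. Each component of the left side then has the form $\sum_lE_l\eta^{(l)}(\tau)$, with $E_l$ independent of $\eta$. By Step 3, it vanishes.

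Taking $\eta=1$ shows that $\nabla(c_jB_0)=B_0\nabla c_j+c_j\nabla B_0$ lies in $V$, for every $j$. Since $B_0\ne0$, the space $V$ and the vector $\nabla B_0$ together span $\mathbb F^m$. Hence $m\le b+1\le k+1$. ∎

### 6.3 Application to support points

**Proposition 6.2.** *Let $\mathrm{Op}$ be hypertranscendental. In the situation of Lemma 5.3, every coordinate $\Xi$ of $x_i$ satisfies*
$$S_\Xi(u)\subseteq\{x_j(u):j\ne i\}\qquad\text{for all }u\in W'.$$

*Proof.* Take $i=1$, and suppose that the claim fails. By Lemma 5.3(3), there are $u_0=(f_0,y)\in W'$ and a polynomial $q$ with
$$v:=d(x_1)_{u_0}(\chi_1q)\ne0.$$
This is an open condition on $u_0$, so we may assume that $f_0$ is a polynomial. Put $z_i=x_i(u_0)$. Choose a polynomial $p$ with
$$p(z_1)=1,\qquad p(z_i)=0\ \ (i>1),\qquad\nabla p(z_1)\cdot v\ne0.$$
The function $\Psi(u)=p(x_1(u))-1$ vanishes at $u_0$ and is tame, say with arity $k$. Put $m=k+2$.

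*The Taylor coefficients of $\Psi$.* By Lemma 5.3(3),
$$d\Psi_u(h)=\sum_i\sum_{|\beta|\le R+1}b_{i\beta}(u)\,\partial^\beta h(x_i(u)),\tag{5}$$
where $b_{i\beta}(u)=d\Psi_u(\chi_i\cdot(x-x_i(u))^\beta/\beta!)$ is smooth. Differentiating Eq. (5) shows that $d^N\Psi_{u_0}(h_1,\ldots,h_N)$ depends on $h_1$ only through its $(R+N)$-jets at the $z_i$. By symmetry, the same holds for every argument. So $d^N\Psi_{u_0}$ is a multilinear form in finitely many Taylor coefficients at the $z_i$.

Let $\gamma$ be a hypertranscendental function computed over $\mathrm{Op}$. Let $\mathbb K$ be the countable field generated by the coefficients of all these multilinear forms, the Taylor coefficients of $p$ and $q$ at the $z_i$, and the numbers $\gamma^{(l)}(0)$.

*A generic family.* Choose $\lambda_1,\ldots,\lambda_m$ one after another, so that all the numbers $\lambda_j$ and $\gamma^{(l)}(\lambda_j)$ are algebraically independent over $\mathbb K$. Put
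$$\varphi_j=q\cdot\gamma(\lambda_jp),\qquad\varphi_c=\sum_jc_j\varphi_j.$$
Then $f_0+\varphi_c$ is a straight-line family. By tameness, a formal circuit of arity $k$ computes the Taylor series of $c\mapsto\Psi(u_0+\varphi_c)$, which is
$$\tau=\sum_{N\ge1}\frac1{N!}\,d^N\Psi_{u_0}(\varphi_c,\ldots,\varphi_c).$$

*Perturbing the family.* Given $j$ and a polynomial $\eta$, choose a derivation $\delta$ with
$$\delta\big(\gamma^{(l)}(\lambda_j)\big)=\lambda_j^{-l}\eta^{(l)}(0)\quad\text{for all }l.$$
We require it to vanish on $\mathbb K$, on $\lambda_1,\ldots,\lambda_m$, and on every $\gamma^{(l)}(\lambda_{j'})$ with $j'\ne j$.

The Taylor series of $\varphi_j$ at $z_1$ is $q\sum_l\gamma^{(l)}(\lambda_j)\lambda_j^l(p-1)^l/l!$. The derivation $\delta$ sends it to the Taylor series of $q\cdot\eta(p-1)$. It kills the Taylor series of $\varphi_j$ at the other $z_i$, and those of each $\varphi_{j'}$ with $j'\ne j$ at all $z_i$. On Taylor series at the $z_i$, it therefore sends $\varphi_c$ to $c_jh_\eta$, where $h_\eta=\chi_1\,q\cdot\eta(p-1)$. By the Leibniz rule and symmetry,
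$$\delta\tau=c_j\sum_{N\ge1}\frac1{(N-1)!}\,d^N\Psi_{u_0}(h_\eta,\varphi_c,\ldots,\varphi_c).$$

The sum on the right is the Taylor series of $c\mapsto d\Psi_{u_0+\varphi_c}(h_\eta)$. Substitute $h_\eta$ into Eq. (5). Only $i=1$ contributes, and $p(x_1(u))-1=\Psi(u)$. Hence
$$\delta\tau=c_j\sum_{l\le R+1}B_l\,\eta^{(l)}(\tau),$$
with series $B_l$ that are independent of $j$ and $\eta$. Taking $\eta=1$ gives
$$B_0(0)=d\Psi_{u_0}(\chi_1q)=\nabla p(z_1)\cdot v\ne0.$$
Lemma 6.1 now yields $m\le k+1$, which contradicts $m=k+2$. ∎

## 7 Completeness of AD

### 7.1 The main theorems

**Proposition 7.1.** *Let $\mathrm{Op}$ be hypertranscendental. Let $\Phi$ be tame on a nonempty open set $W$, with $S_\Phi(u)$ finite for all $u\in W$. Then on some nonempty open subset of $W$, the function $\Phi$ is a derivative program whose query points at $u$ list $S_\Phi(u)$ without repetition.*

*Proof.* By Lemma 5.3, we may shrink $W$ so that $|S_\Phi|$ is bounded, and we argue by induction on the bound. Let $x_1,\ldots,x_r$ and $R$ be as in that lemma. If $r=0$, the lists and sums below are empty, and the induction hypothesis is not used.

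*The queries.* Each coordinate of each $x_i$ is tame. By Prop. 6.2, its derivative is supported on at most $r-1$ of the points $x_j(u)$. Apply the induction hypothesis to these coordinates in turn, shrinking $W$ each time. Each becomes a derivative program whose query points lie among the $x_j(u)$. Run these programs one after another, and then query $x_1,\ldots,x_r$. Give all queries a common order $R'\ge R$.

Shrink $W$ so that it is convex. Each query point is a continuous function of $u$ with values in $\{x_1(u),\ldots,x_r(u)\}$. The balls $O_j$ are disjoint, so it equals one fixed $x_j$ throughout $W$. We can thus delete repeated queries. What remains queries each $x_j(u)$ exactly once.

*The answers determine $\Phi$.* Let $u$ and $u+h$ lie in $W$, and suppose that the $R'$-jets of $h$ vanish at all $x_j(u)$. For $0\le\varepsilon\le1$, induction along the list of queries shows that $u+\varepsilon h$ gives the same query points and answers as $u$. Hence $x_j(u+\varepsilon h)=x_j(u)$ for all $j$. By Lemma 5.3(1), $d\Phi_{u+\varepsilon h}(h)=0$. It follows that
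$$\Phi(u+h)=\Phi(u).\tag{6}$$

*They do so smoothly.* Fix $u_0=(f_0,y_0)\in W$. For points $z_j\in O_j$ and $R'$-jets $J_j$, let $P_j$ be the polynomial of degree at most $R'$ whose jet at $z_j$ is $J_j-j^{R'}f_0(z_j)$. Put
$$f_{z,J}=f_0+\sum_j\chi_jP_j.$$
This function has jet $J_j$ at $z_j$, and depends smoothly on $(z,J)$. It equals $f_0$ when $(z,J)$ are the query points and answers of $u_0$. So $\psi(y,z,J)=\Phi(f_{z,J},y)$ is defined and smooth near those data.

For $u=(f,y)$ near $u_0$, with query points $z$ and answers $J$, Eq. (6) gives $\Phi(u)=\psi(y,z,J)$. Since $z$ is a smooth function of $(y,J)$, this supplies the last line of (1). ∎

**Theorem 7.2** (Completeness of AD). *Let $\mathrm{Op}$ be a hypertranscendental library, for example one that contains $\Gamma$. Let $F$ be an operator with domain $U$, implemented with overhead $C\ge2$ from $\mathrm{Op}$ to a library of arity at most $k$. Then there is a dense open $U'\subseteq U$ such that every point of $U'$ has a neighbourhood on which $F$ is a derivative program with $O(C\log^{k+1}C)$ queries. The implied constant depends only on $n$ and $k$.*

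*Proof.* The operator $F$ is tame by Lemma 5.2, and Thm. 4.3(2) bounds all its supports. By Prop. 7.1, every nonempty open subset of $U$ contains a nonempty open set on which $F$ has the required form. Let $U'$ be the union of these sets. ∎

For a large library, we can drop the hypotheses on cost and on smoothness. Let $T$ assign a program $T(t)(c,y)$ to each straight-line family $t$. Call $T$ *extensional* if $t_c=t'_{c'}$ implies that $\llbracket T(t)\rrbracket(c,-)$ and $\llbracket T(t')\rrbracket(c',-)$ are the same partial function.

**Theorem 7.3** (Extensional transformations). *Let $\mathrm{Op}$ be a library that contains all smooth functions $\mathbb R^{n+1}\to\mathbb R$. Every extensional transformation from $\mathrm{Op}$ to any library implements an operator $F$, with $\llbracket T(t)\rrbracket(c,y)$ defined exactly when $F(t_c,y)$ is. Every point of a dense open subset of the domain of $F$ has a neighbourhood on which $F$ is a derivative program.*

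*Proof.* Every $f\in C^\infty(\mathbb R^n)$ is computed by a single primitive. By extensionality, $F(t_c,y)=\llbracket T(t)\rrbracket(c,y)$ defines a partial function on $E$.

Consider a plot $c\mapsto(f(c,-),y(c))$ with $c\in\mathbb R$. The function $f$ is a primitive, so it is a straight-line family $t$. The composite of $F$ with the plot is $c\mapsto\llbracket T(t)\rrbracket(c,y(c))$. By Lemma 3.5, this has an open domain and is smooth. Thus $F$ is an operator, and $T$ implements it.

By Thm. 4.3(1), all supports of $F$ are finite. The library is hypertranscendental, because it computes $\Gamma(e^x)$. Prop. 7.1 now applies to every nonempty open subset of the domain. ∎

### 7.2 Sharpness

*The exceptional set is needed.* Let $n=d=1$, and consider the divided difference
$$F(f,y)=\int_0^1f'(sy)\,ds,$$
which equals $(f(y)-f(0))/y$ for $y\ne0$. Let $\mathrm{Op}$ consist of $+,-,*,\exp,\log$ and $\Gamma$ on $(0,\infty)$. Each primitive has a convex domain, so
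$$\mathrm{op}(w')-\mathrm{op}(w)=\sum_l(w'_l-w_l)\,\mathrm{op}_l(w,w')$$
for smooth functions $\mathrm{op}_l$ of at most four variables. As in [Reps and Rall 2003], we can use these to propagate the triple $(v(0),v(y),F(v,y))$ for each intermediate result $v$ of a straight-line family. This is correct for $y\ne0$, and hence for $y=0$ by continuity. It has constant overhead.

Suppose that $F$ were a derivative program near some $(f,0)$. Then $dF_{(f,y)}$ would be a combination of derivatives at the query points, with coefficients that stay bounded as $y\to0$. But the coefficient of evaluation at $y$ in $dF_{(f,y)}$ is $1/y$.

*The number of queries is nearly optimal.* A sum of evaluations at $r$ distinct points has overhead $r$ and needs $r$ queries.

*The standing assumptions on libraries matter.* If the target had all smooth primitives of all arities, one primitive would compute $(c,y)\mapsto F(t_c,y)$ for any operator $F$. If the source had only $+,-,*$, its straight-line families would be polynomials, and these can be integrated exactly.

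## 8 Related Work and Concluding Remarks

Our starting point is the correctness theorem of Vákár [2020], which builds on [Huot et al. 2020] and was simplified by Lucatelli Nunes and Vákár [2024]. These papers show that particular transformations compute derivatives. We use their language and notion of smoothness, and quantify over all transformations. Traces are a standard tool in this area [Abadi and Plotkin 2020; Mazza and Pagani 2021]. The language of Sherman et al. [2021] does provide integration and root finding. It computes real numbers by convergent approximation, so Lemma 3.5 does not apply to it.

Thm. 7.3 is analogous to the theorem of Myhill and Shepherdson [1955], by which an effective extensional operation on codes of partial recursive functions depends on only finitely many values of its argument. Here values are replaced by jets. Peetre [1959] characterized linear differential operators by locality, and Slovák [1988] treated nonlinear ones. Those theorems assume locality. We derive finite support from the existence of an implementation, and our query points may depend on the function.

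The obstructions come from the study of Hilbert's thirteenth problem. Hilbert [1902] and Ostrowski [1920] showed that certain analytic functions are not superpositions of functions of fewer variables; see [Filom et al. 2020] for related constraints on neural networks. Lemma 4.1 is their counting argument. The elimination in Lemma 6.1 follows Ostrowski's method, and our small sets consist of linear superpositions in the sense of Vitushkin and Henkin [1967].

The program $g_m$ adapts the flat bumps and staircases used for universal equations and formulas [Rubel 1981; Boshernitzan 1986; Yarotsky 2021, 2023]. We use them after analytic continuation, and against an arbitrary distribution. Recovering support points from moments, as in Lemma 5.3, is the idea of Prony's method.

Three questions remain. We do not know whether Thm. 7.2 holds without hypertranscendence, which enters only through Prop. 6.2. We have not classified the behaviour on the exceptional set, where divided differences occur. Finally, our operators take first-order functions as arguments, and it would be interesting to treat arguments of higher type.

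## References

- M. Abadi and G. Plotkin. 2020. A simple differentiable programming language. *Proc. ACM Program. Lang.* 4 (POPL).
- M. Boshernitzan. 1986. Universal formulae and universal differential equations. *Ann. of Math.* 124.
- J. D. Christensen, G. Sinnamon and E. Wu. 2014. The D-topology for diffeological spaces. *Pacific J. Math.* 272.
- K. Filom, K. P. Kording and R. Farhoodi. 2020. PDE constraints on smooth hierarchical functions computed by neural networks. arXiv:2005.08859.
- D. Hilbert. 1902. Mathematical problems. *Bull. Amer. Math. Soc.* 8.
- O. Hölder. 1887. Über die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu genügen. *Math. Ann.* 28.
- L. Hörmander. 1990. *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.
- M. Huot, S. Staton and M. Vákár. 2020. Correctness of automatic differentiation via diffeologies and categorical gluing. *FoSSaCS*.
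- A. Kriegl and P. W. Michor. 1997. *The Convenient Setting of Global Analysis*. AMS.
- S. Lang. 2002. *Algebra*, revised 3rd ed. Springer.
- F. Lucatelli Nunes and M. Vákár. 2024. Automatic differentiation for ML-family languages: correctness via logical relations. *Math. Structures Comput. Sci.* 34.
- D. Mazza and M. Pagani. 2021. Automatic differentiation in PCF. *Proc. ACM Program. Lang.* 5 (POPL).
- J. Myhill and J. C. Shepherdson. 1955. Effective operations on partial recursive functions. *Z. Math. Logik Grundlagen Math.* 1.
- A. Ostrowski. 1920. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math. Z.* 8.
- J. Peetre. 1959. Une caractérisation abstraite des opérateurs différentiels. *Math. Scand.* 7. Correction in vol. 8 (1960).
- T. Reps and L. B. Rall. 2003. Computational divided differencing and divided-difference arithmetics. *Higher-Order Symb. Comput.* 16.
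- L. A. Rubel. 1981. A universal differential equation. *Bull. Amer. Math. Soc.* 4.
- B. Sherman, J. Michel and M. Carbin. 2021. $\lambda_S$: computable semantics for differentiable programming with higher-order functions and datatypes. *Proc. ACM Program. Lang.* 5 (POPL).
- J. Slovák. 1988. Peetre theorem for nonlinear operators. *Ann. Global Anal. Geom.* 6.
- M. Vákár. 2020. Denotational correctness of forward-mode automatic differentiation for iteration and recursion. arXiv:2007.05282.
- A. G. Vitushkin and G. M. Henkin. 1967. Linear superpositions of functions. *Russian Math. Surveys* 22.
- D. Yarotsky. 2021. Elementary superexpressive activations. *ICML*.
- D. Yarotsky. 2023. Structure of universal formulas. *NeurIPS*.

## A From Runs to Circuits

*Proof of Lemma 3.5.* Evaluation consists of $\beta$-steps, primitive operations on numerals, and sign tests on nonzero numerals. Follow the run at $c_0$, and annotate each occurrence of a numeral with a germ at $c_0$. An input gets its coordinate function, and a constant gets a constant germ.

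A $\beta$-step copies or discards annotations without inspecting them. A primitive operation adds one gate, into which we absorb any constant arguments, and annotates its result with the output of that gate.

The run is finite. Each primitive is applied at a point of its open domain, and each sign test is applied to a germ that is nonzero at $c_0$. So the same steps succeed, with the same branches, for all $c$ near $c_0$. The result is given by the annotation of the returned numeral. One further gate makes it the output of the circuit. ∎

## B Operators in $\omega$-Diffeological Spaces

In the model of Vákár [2020], the type $\mathbf{real}^n\to\mathbf{real}$ denotes the space $X$ of smooth partial functions with open domain, ordered by extension. A morphism $\tilde F:X\times\mathbb R^d\to\mathbb R_\bot$ is smooth and $\omega$-continuous. Every plot of $E$ is a plot of $X\times\mathbb R^d$, so $\tilde F$ restricts to an operator. Our results therefore apply to every such morphism that a code transformation implements.

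The restriction also accounts for the values of $\tilde F$ on partial functions. Suppose that $\tilde F(f,y)$ is defined. Write the domain of $f$ as an increasing union of open sets $V_i$ that are relatively compact in it. By $\omega$-continuity, $\tilde F(f|_{V_i},y)=\tilde F(f,y)$ for some $i$. Multiplying $f$ by a cutoff gives a total smooth function $g$ that extends $f|_{V_i}$. By monotonicity, $\tilde F(g,y)=\tilde F(f,y)$.
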